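\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\R}{\mathbb R}
\newcommand{\inn}{{\rm in}}
\newcommand{\out}{{\rm out}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Exact controllability of one-dimensional hyperbolic systems under small time variations of the speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when exact controllability in $L^q$, $1<q<\infty$, survives small time-dependent perturbations, for linear one-dimensional hyperbolic systems with smooth diagonal coefficients and arbitrary boundary couplings. The Hautus criterion is not enough. The right condition is a convexified version of it, which for $q=2$ consists of a rank condition and a one-parameter family of linear matrix inequalities. We also characterize the critical time for robust controllability. The same time is the threshold beyond which all quasilinear systems with a given linearization (constant speeds, no source term, independent controls) are uniformly locally controllable in $W^{2,q}$ along small trajectories. Flows in networks show that the criterion depends on $q$ and that the critical time cannot be bounded in terms of the travel times.

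\medskip
\noindent Keywords: hyperbolic systems, boundary controls, time-dependent delays, exact controllability, Hautus criterion, quasilinear systems, flows in networks.
\end{abstract}

\section{Introduction}

Networks of pipes, canals, roads or transmission lines are commonly described by transport equations coupled through their boundary values \cite{BC}. The basic linear model is
\begin{equation}\label{sys}
\begin{cases}
\partial_tR+\Lambda(x)\partial_xR+D(x)R=0,& t>0,\ x\in(0,1),\\
R_\inn(t)=MR_\out(t)+Bu(t),& t>0.
\end{cases}
\end{equation}
Here $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $D=\diag(d_1,\dots,d_n)$ are smooth on $[0,1]$, and no $\lambda_j$ vanishes. The $j$th components of $R_\inn$ and $R_\out$ are the values of $R_j$ at the endpoints where its characteristics enter and leave the interval. The real matrices $M$ and $B$, of sizes $n\times n$ and $n\times m$, are arbitrary.

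When all the waves entering at one endpoint are controlled, exact controllability and its minimal time are well understood \cite{HO,HOsurvey}, and constructive methods also cover quasilinear and time-dependent systems \cite{Li,Wang}. For arbitrary $M$ and $B$, Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS}, building on \cite{CFMS0}, found a criterion of Hautus type. They also showed that the sum $\tau_1+\dots+\tau_n$ of the travel times is always a sufficient control time. Their arguments use the Laplace transform and the fact that constant delays commute. In applications, however, the speeds move with the operating point, and linearizing a quasilinear system along a nonstationary solution generally makes them depend on time. We ask when controllability survives such variations.

The following example shows that the question is not a formality. Take a ring of six edges, that is, $D=0$ and $Me_j=e_{j+1}$ with indices modulo $6$. Choose three controls so that
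\begin{equation}\label{ring}
\ker B^T=\{(v_1+v_2,\ v_1-v_2,\ v_2+v_3,\ v_2-v_3,\ v_3+v_1,\ v_3-v_1)^T\mid v\in\R^3\}.
\end{equation}
The Hautus criterion can fail only if some nonzero $v\in\mathbb C^3$ makes these six components equal in modulus. Then $v_1,v_2,v_3$ would be mutually orthogonal vectors of equal length in the plane, which is impossible. So the ring is exactly controllable for \emph{every} choice of time-independent speeds.

On the other hand, the three vectors given by $v=e_1,e_2,e_3$ \emph{together} put the same energy on each edge. A wave alternating rapidly between their multiples is invisible from the controls. It would solve the adjoint system if its values could be suitably permuted along each edge. Characteristics of one family never cross, but we show that a small smooth variation of the speeds can perform such permutations up to an arbitrarily small error. As a result, for each $q\in(1,\infty)$ there are time-periodic speeds, arbitrarily $C^\infty$-close to $\Lambda$, for which the ring is not exactly controllable in $L^q$ in any time.

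Our results turn this mechanism into necessary and sufficient conditions, for $1<q<\infty$. We call \eqref{sys} robustly controllable if all its small time-dependent perturbations are exactly controllable with a uniform cost. Theorem~\ref{th:time} identifies the critical time $T_q\le+\infty$ for this property through a convex difference inclusion for energy densities. Theorem~\ref{th:criterion} shows that $T_q$ is finite if and only if a finite-dimensional convexified Hautus test holds. When the test fails, a single small periodic perturbation of $(\Lambda,D)$ destroys exact controllability in every time. Theorem~\ref{th:coupled} treats internal couplings between equations with distinct speeds.

Theorem~\ref{th:quasi} concerns constant $\Lambda$, $D=0$ and injective $B$. For $T>T_q$, every quasilinear system with linearization \eqref{sys} is locally exactly controllable in $W^{2,q}$ along all small smooth trajectories, with a uniform linear cost. For $\max_j\tau_j<T<T_q$, this fails for some system of scalar conservation laws. The latter statement does not exclude local controllability at the equilibrium alone. We make no claim at $T=T_q$.

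The closest earlier results concern stability. Coron, Bastin and d'Andr\'ea-Novel \cite{CBN} gave a diagonal scaling condition that is sufficient for the $H^2$ stability of quasilinear systems, and showed that it agrees with the linear delay-robust condition for $n\le5$. Coron and Nguyen \cite{CN} gave a $W^{2,q}$ version and used state-dependent travel times to show that stability depends on the norm. See also \cite{MM} for difference equations with a time-dependent delay. In robust control, diagonal scalings are known to be exact for time-varying \emph{operator} uncertainties \cite{Shamma,PT}, and this suggested the form of our test. Here the main difficulty is that only increasing changes of time close to the identity are available. It is overcome in Lemma~\ref{lem:perm}.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:pb} reduces the problem to a difference equation with time-dependent delays. The critical time is found in Section~\ref{sec:time} and the criteria in Section~\ref{sec:crit}. Sections~\ref{sec:quasi} and~\ref{sec:net} apply them to quasilinear systems and to flows in networks. The Appendix contains the linear $W^{2,q}$ theory.

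\section{Notation}\label{sec:not}

Throughout, $q\in(1,\infty)$ and $1/p+1/q=1$. We write $\|\cdot\|_p$ for both the $\ell^p$ and the $L^p$ norms, and $\rightharpoonup$ for weak convergence. The $C^\nu$ norm is the supremum of the derivatives of order at most $\nu$. The canonical basis is $(e_j)$, and $\llbracket a,b\rrbracket=[a,b]\cap\mathbb Z$. For a vector $x$ and a permutation $\pi$, we set $(x\circ\pi)_i=x_{\pi(i)}$. For a matrix $X$ and a vector $h$, the matrix $X\otimes h$ has columns $(Xe_j)\otimes h$, so its rows are multiples of those of $X$.

Let $\psi_j(x)$ be the integral of $1/|\lambda_j|$ over the interval between $x$ and the entry point of the $j$th characteristics. As in \cite{CFMS}, set
\[
\tau_j=\int_0^1\frac{dx}{|\lambda_j|},\qquad
\zeta_j=\int_0^1\frac{d_j}{|\lambda_j|}\,dx,\qquad
K=M\diag(e^{-\zeta_1},\dots,e^{-\zeta_n}).
\]
The smallest and largest $\tau_j$ are $\tau_{\min}$ and $\tau_{\max}$. Given $T$, we put $Q=[0,T]\times[0,1]$ and $\cL=L^\infty_tL^q_x(Q)\cap L^\infty_xL^q_t(Q)$.

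\section{The robust controllability problem}\label{sec:pb}

\subsection{Controllability notions}

A \emph{perturbation} of \eqref{sys} is a system
\begin{equation}\label{pert}
\partial_tR+\tilde\Lambda(t,x)\partial_xR+\tilde D(t,x)R=0,\qquad
R_\inn=\tilde M(t)R_\out+\tilde B(t)u,
\end{equation}
with coefficients defined for all $t\in\R$ and with $\tilde\Lambda$ diagonal. Its \emph{size} is
\[
\|\tilde\Lambda-\Lambda\|_{C^1}+\|\tilde D-D\|_\infty+\|\tilde M-M\|_\infty+\|\tilde B-B\|_\infty .
\]
Solutions are understood along characteristics. If a source $f$ is added to the equation and a term $h$ to the boundary condition, the method of characteristics gives the classical estimate
\begin{equation}\label{wp}
\|R\|_\cL+\|R(T)\|_q+\|R_\out\|_q\le C\big(\|R(0)\|_q+\|f\|_{L^q(Q)}+\|u\|_q+\|h\|_q\big),
\end{equation}
uniformly among perturbations of small size.

The \emph{endpoint operator} $E$ maps $u\in L^q((0,T),\R^m)$ to $R(T)\in L^q((0,1),\R^n)$, where $R(0)=0$. Exact controllability on $[0,T]$ means that $E$ is onto, and approximate controllability that it has dense range. The \emph{cost} is the infimum of the constants $C$ such that every $\phi$ has a preimage of norm at most $C\|\phi\|_q$. By duality, it is the best constant in $\|z\|_p\le C\|E^*z\|_p$.

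\begin{definition}
System~\eqref{sys} is \emph{robustly $L^q$-controllable in time $T$} if there are $\varepsilon,C>0$ such that every perturbation of size at most $\varepsilon$ is exactly controllable on $[0,T]$ with cost at most $C$.
\end{definition}

\subsection{Transformation into a difference equation}\label{sec:transf}

Multiply $R_j$ by the exponential of the primitive of $d_j/\lambda_j$ that vanishes at the entry point. This replaces $(D,M)$ by $(0,K)$ and preserves the smallness of perturbations. \emph{In the proofs we therefore assume that $D=0$ and $M=K$.}

A \emph{speed perturbation} is one in which only $\Lambda$ is changed. By \eqref{wp}, the endpoint operator of a perturbation of size $\varepsilon$ differs by $O(\varepsilon)$ in norm from that of the speed perturbation with the same $\tilde\Lambda$. Hence it suffices to test robust controllability on speed perturbations.

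Consider a speed perturbation of small size $\varepsilon$. Let $s_j(t,x)$ be the time at which the $j$th characteristic through $(t,x)$ entered the interval. Let $\theta_j(s)$ be the exit time of the one that enters at time $s$. In $C^1$,
\[
s_j(t,x)=t-\psi_j(x)+O(\varepsilon),\qquad \theta_j(s)=s+\tau_j+O(\varepsilon).
\]
If $R(0)=0$ and $y=R_\inn$ is extended by zero to negative times, then $R_j(t,x)=y_j(s_j(t,x))$ and
\begin{equation}\label{diff}
y(t)=K\big(y_j(\theta_j^{-1}(t))\big)_{j=1}^n+Bu(t).
\end{equation}

Conversely, let $\theta_j(s)=s+\tau_j+\eta_j(s)$ with $\eta_j$ smooth and $C^1$-small. These exit times are produced by the speeds
\begin{equation}\label{speeds}
\tilde\lambda_j(t,x)=\frac{\lambda_j(x)}{1+\eta_j(s)/\tau_j},\qquad\text{where}\quad t=s+\big(1+\eta_j(s)/\tau_j\big)\psi_j(x).
\end{equation}
If the $\eta_j$ are small in $C^\nu$, $\nu\ge1$, then so is $\tilde\Lambda-\Lambda$. If they have a common period, then $\tilde\Lambda$ is periodic in $t$.

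\subsection{Duality}

Assume that $T\ge\max_j\theta_j(0)$. With $g\in L^p((0,T),\R^n)$ we associate a final state $z_g$ and a defect $\Delta g$ by
\begin{align*}
(z_g)_j(x)&=g_j(s_j(T,x))\,|\partial_xs_j(T,x)|,&&0<x<1,\\
(\Delta g)_j(s)&=g_j(s)-\theta_j'(s)\,(K^Tg)_j(\theta_j(s)),&&0<s<\theta_j^{-1}(T).
\end{align*}

\begin{lemma}\label{lem:dual}
Uniformly among small speed perturbations,
\[
\|E^*z_g-B^Tg\|_p\le C\|\Delta g\|_p,\qquad
C^{-1}\|z_g\|_p\le\|g\|_p\le C\big(\|z_g\|_p+\|\Delta g\|_p\big).
\]
Moreover, every $z\in L^p((0,1),\R^n)$ equals $z_g$ for exactly one $g$ with $\Delta g=0$.
\end{lemma}

\begin{proof}
Multiply \eqref{diff} by $g$, integrate, and substitute $t=\theta_j(s)$ in the delayed terms. This gives
\[
\int_0^TB^Tg\cdot u=\int_0^1z_g\cdot Eu+\sum_j\int_0^{\theta_j^{-1}(T)}(\Delta g)_j\,y_j .
\]
Since $\|y\|_q\le C\|u\|_q$, the first estimate follows. Prescribing $z_g$ amounts to prescribing each $g_j$ on $(\theta_j^{-1}(T),T)$. The remaining values of $g$ are recovered from $\Delta g$ by backward recursion, in steps of length $\tau_{\min}/2$. This proves the other assertions.
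\end{proof}

\section{The critical time}\label{sec:time}

\subsection{Statement of the result}

Consider the subset of $\R^n_+\times\R^n_+$
\[
\cK=\Big\{\big((\|Xe_j\|_p^p)_j,\ (\|XKe_j\|_p^p)_j\big)\ \Big|\ X\in\R^{N\times n},\ N\ge1,\ XB=0\Big\}.
\]
It is the convex cone generated by the points $\big((|g_j|^p)_j,(|(K^Tg)_j|^p)_j\big)$ with $g\in\ker B^T$ and $\|g\|_p=1$. These points form a compact subset of a hyperplane that misses the origin, so $\cK$ is closed. By Carath\'eodory's theorem, one can always take $N=2n$.

\begin{definition}
A \emph{hidden profile on $[0,T]$} is a family of continuous functions $\rho_j\colon[-\tau_j,T]\to\R_+$, not all zero on $[0,T]$, such that
\begin{equation}\label{incl}
\big((\rho_j(t))_j,\ (\rho_j(t-\tau_j))_j\big)\in\cK
\end{equation}
for all $t\in[0,T]$. With the convention $\inf\emptyset=+\infty$, we set
\[
T_q=\inf\{T>\tau_{\max}\mid\text{there is no hidden profile on }[0,T]\}.
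\]
\end{definition}

\begin{theorem}\label{th:time}
If $T>T_q$, then System~\eqref{sys} is robustly $L^q$-controllable in time $T$. If $\tau_{\max}<T<T_q$, it is not. In that case the cost tends to $+\infty$ along a sequence of speed perturbations that converges to $\Lambda$ in every $C^\nu$ norm.
\end{theorem}

\subsection{Above the critical time}

\begin{proof}[Proof of Theorem~\ref{th:time} for $T>T_q$]
Choose $T'\in(\tau_{\max},T)$ with no hidden profile on $[0,T']$. Then $\rank[K,B]=n$. Indeed, a nonzero $g$ with $g^T[K,B]=0$ would give the hidden profile $\rho_j(t)=|g_j|^p\max(0,t-T'+\tau_{\min})$.

Suppose that robust controllability fails. By Lemma~\ref{lem:dual}, there are speed perturbations of size tending to zero and functions $g^k$ with
\[
\|g^k\|_p=1,\qquad\Delta g^k=0,\qquad\|B^Tg^k\|_p\to0.
\]
Along a subsequence, $|g_j^k|^p\,dt$ and $|(K^Tg^k)_j|^p\,dt$ converge weakly to measures $\mu_j$ and $\mu_j'$ on $[0,T]$. The function $g^k$ differs from its projection on $\ker B^T$ by $o(1)$ in $L^p$, and $\cK$ is a closed convex cone. Therefore
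\[
\big((\mu_j(w))_j,(\mu'_j(w))_j\big)\in\cK\qquad\text{for every continuous }w\ge0 .
\]
Since $\Delta g^k=0$, a change of variables shows that $\mu_j$ coincides on $(0,T-\tau_j)$ with the translate of $\mu_j'$ by $-\tau_j$. We use this translate to extend $\mu_j|_{(0,T)}$ to $(-\tau_j,T)$.

Convolve the extended measures with a nonnegative mollifier supported in $(-\delta,\delta)$, where $2\delta<T-T'$. The resulting functions satisfy \eqref{incl} on $[\delta,T-\delta]$. This interval is a union of intervals of length $T'$, so they vanish on it. Hence $g^k\to0$ in $L^p_{\rm loc}(0,T)$.

It remains to exclude concentration at the endpoints. For small $\delta$ and large $k$, the relation $\Delta g^k=0$ gives
\[
\int_0^\delta|g^k_j|^p\le C\int_{\tau_j-\delta}^{\tau_j+2\delta}|g^k|^p\to0,\qquad
\int_{T-\delta}^T|(K^Tg^k)_j|^p\le C\int_{T-\tau_j-2\delta}^{T-\tau_j+\delta}|g_j^k|^p\to0 .
\]
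The rank condition yields $|g|\le C(|K^Tg|+|B^Tg|)$. Thus $\|g^k\|_p\to0$, a contradiction.
\end{proof}

\subsection{Two rearrangement lemmas}

For the converse we must turn an equality of energies into an approximate pointwise equality. The first lemma passes from equal norms to equality up to a permutation. It is the $\ell^p$ form of the embezzling construction of van Dam and Hayden \cite{vDH}.

\begin{lemma}\label{lem:emb}
Given $d\ge1$ and $\delta>0$, there is a finite real vector $h$ with $\|h\|_p=1$, whose entries sum to zero, such that for all $x,y\in\R^d$
\[
\min_\pi\|x\otimes h-(y\otimes h)\circ\pi\|_p\le\big|\|x\|_p-\|y\|_p\big|+\delta\|x\|_p .
\]
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat unit vectors. Let $S_L=\sum_{k\le L}1/k$, and let $h$ have the $2L$ entries $\pm(2S_Lk)^{-1/p}$, $k\in\llbracket1,L\rrbracket$. List the numbers $|x_i|^p/k$ as $a_1\ge\dots\ge a_{dL}$. For each $s>0$, at most $\sum_is|x_i|^p=s$ of them are at least $1/s$. Hence $a_r\le1/r$, and
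\[
\sum_{r\le dL}\big(r^{-1/p}-a_r^{1/p}\big)^p\le\sum_{r\le dL}\Big(\frac1r-a_r\Big)=S_{dL}-S_L\le\log d .
\]
So a rearrangement of $x\otimes h$ lies within $(\log d/S_L)^{1/p}$ of the vector with entries $\pm(2S_Lr)^{-1/p}$, $r\le dL$. This vector does not depend on $x$, and it remains to take $L$ large.
\end{proof}

The second lemma realizes all permutations by diffeomorphisms close to the identity. Its nested structure was suggested by the order-preserving matchings of ergodic theory \cite{ORW}.

\begin{lemma}\label{lem:perm}
Let $N,\nu\ge1$ and $\delta\in(0,1)$. There is a step function $\omega\colon[0,1)\to\llbracket1,N\rrbracket$, taking each value on a set of measure $1/N$, with the following property. For every permutation $\pi$ of $\llbracket1,N\rrbracket$ there is $\xi_\pi\in C_c^\infty(0,1)$ with $\|\xi_\pi\|_{C^\nu}\le\delta$ such that
\begin{equation}\label{perm}
\omega(s+\xi_\pi(s))=\pi(\omega(s))
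\end{equation}
outside a set of measure at most $\delta$.
\end{lemma}

\begin{proof}
Choose $r$ with $N!\,(1-1/N!)^r\le\delta/4$. Given permutations $\gamma_1,\dots,\gamma_r$ and $a\in(\mathbb Z/N!\,\mathbb Z)^r$, set
\[
P_0(a)={\rm id},\qquad P_i(a)=\gamma_1^{a_1}\cdots\gamma_i^{a_i}.
\]
Let $i(\pi,a)$ be the least $i$, if there is one, such that
\[
\pi=P_{i-1}(a)\,\gamma_i\,P_{i-1}(a)^{-1}.
\]
Draw the $\gamma_i$ independently and uniformly. Since $P_{i-1}(a)$ involves only $\gamma_1,\dots,\gamma_{i-1}$, the probability that $i(\pi,a)$ is undefined equals $(1-1/N!)^r$. Averaging over $a$ and summing over $\pi$, we can fix the $\gamma_i$ so that, for every $\pi$, it is undefined for a proportion at most $\delta/4$ of the vectors $a$.

Now subdivide $[0,1)$ in $r$ generations. Each cell of generation $i-1$ is cut into $m_i$ equal cells, where $m_i$ is a multiple of $N!$. Their length is $\ell_i=\ell_{i-1}/m_i$, with $\ell_0=1$. Let $a_i(s)\in\llbracket0,m_i-1\rrbracket$ be the position, within its parent, of the cell of generation $i$ that contains $s$. Modulo $N!$, the vector $a(s)$ is uniformly distributed. Finally, cut each cell of generation $r$ into $N$ equal parts, and let $b(s)\in\llbracket1,N\rrbracket$ be the position of the part containing $s$. Define
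\[
\omega(s)=P_r(a(s))\big(b(s)\big).
\]
On each cell of generation $r$, every value is taken on exactly one part.

Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\delta/4,1-\delta/4]$. The condition $i(\pi,a(s))=i$ involves only $a_1(s),\dots,a_{i-1}(s)$, so it defines a union of cells of generation $i-1$. On each such cell $[c,c+\ell_{i-1})$ put
\[
\xi_\pi(s)=\ell_i\,\chi\big((s-c)/\ell_{i-1}\big),
\]
and put $\xi_\pi=0$ where $i(\pi,a(s))$ is undefined. Choose $m_1,\dots,m_r$ successively so large that $m_i>4/\delta$ and $\ell_i\ell_{i-1}^{-\nu}\|\chi\|_{C^\nu}\le\delta$. Then $\|\xi_\pi\|_{C^\nu}\le\delta$.

If $(s-c)/\ell_{i-1}\in[\delta/4,1-\delta/4]$, adding $\xi_\pi(s)=\ell_i$ to $s$ increases $a_i$ by one and changes neither $b$ nor the other digits. This replaces $P_r$ by $P_{i-1}\gamma_iP_{i-1}^{-1}P_r=\pi P_r$, which is \eqref{perm}. The remaining points have measure at most $\delta/4+\delta/2$.
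\end{proof}

\subsection{Below the critical time}

The second half of Theorem~\ref{th:time} is contained in the next statement.

\begin{proposition}\label{prop:modes}
Let $\tau_{\max}<T<T_q$. There are smooth functions $\eta_j^k$, supported in a fixed compact interval and tending to zero with all their derivatives, and there are $z^k\in L^p((0,1),\R^n)$, such that
\[
\|z^k\|_p=1,\qquad z^k\rightharpoonup0,\qquad\|E_k^*z^k\|_p\to0 .
\]
Here $E_k$ is the endpoint operator for the speeds $\Lambda_k$ obtained from $\eta^k$ by \eqref{speeds}.
\end{proposition}

\begin{proof}
Let $\rho$ be a hidden profile on $[0,T]$. For large $k$, set $\ell=T/k$ and $n_j=\lfloor\tau_j/\ell\rfloor$. For $c\in\llbracket0,k-1\rrbracket$ choose a matrix $X_c$ with $2n$ rows such that
\[
X_cB=0,\qquad\|X_ce_j\|_p^p=\rho_j(c\ell),\qquad\|X_cKe_j\|_p^p=\rho_j(c\ell-\tau_j).
\]
By uniform continuity of $\rho$, the differences $\|X_ce_j\|_p-\|X_{c+n_j}Ke_j\|_p$ tend to zero uniformly as $k\to\infty$. Lemma~\ref{lem:emb} therefore gives a vector $h$ and permutations $\pi_{c,j}$ such that the matrices $Y_c=X_c\otimes h$ satisfy
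\begin{equation}\label{match}
\|Y_ce_j-(Y_{c+n_j}Ke_j)\circ\pi_{c,j}\|_p\le\varepsilon_k\qquad(0\le c<k-n_j),
\end{equation}
with $\varepsilon_k\to0$.

Let $N$ be the number of rows of $Y_c$. Apply Lemma~\ref{lem:perm} with this $N$, with $\nu=k$, and with $\delta$ to be chosen. For $s\in[0,1)$ define
\begin{align*}
g^k(\ell(c+s))&=N^{1/p}\,Y_c^Te_{\omega(s)},&&0\le c<k,\\
\theta_j(\ell(c+s))&=\ell\big(c+n_j+s+\xi_{\pi_{c,j}}(s)\big),&&0\le c<k-n_j .
\end{align*}
To define $\theta_j$ on the whole line, let $\eta_j^k$ be the sum of these rescaled functions $\xi_{\pi_{c,j}}$ and of $(n_j\ell-\tau_j)\chi_0$, where $\chi_0\in C_c^\infty(\R)$ is fixed and equals $1$ on $[0,T]$.

We have $B^Tg^k=0$ and $\|g^k\|_p^p\to\sum_j\int_0^T\rho_j>0$. The entries of $h$ sum to zero, so $g^k$ has zero mean on each interval $[c\ell,(c+1)\ell)$. Hence $g^k\rightharpoonup0$.

On the set where \eqref{perm} holds, \eqref{match} bounds the $L^p$ norm of $g_j^k-(K^Tg^k)_j\circ\theta_j$ by $T^{1/p}\varepsilon_k$. For fixed $k$, the function $g^k$ is bounded independently of $\delta$. So the contributions to $\Delta g^k$ of the exceptional set and of the factor $\theta_j'$ tend to zero with $\delta$. Taking $\delta$ small enough for each $k$, we obtain $\|\Delta g^k\|_p\to0$ and $\eta^k_j\to0$ in every $C^\nu$ norm. By Lemma~\ref{lem:dual}, the vectors $z^k=z_{g^k}/\|z_{g^k}\|_p$ have the required properties.
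\end{proof}

\section{Controllability criteria}\label{sec:crit}

\subsection{Statement of the criteria}

Let $H(s)=\diag(e^{s\tau_1},\dots,e^{s\tau_n})-K$. By \cite[Theorem~5.2]{CFMS}, System~\eqref{sys} is $L^1$-exactly controllable in time $\tau_1+\dots+\tau_n$ if and only if
\begin{equation}\label{hautus}
\rank[Z,B]=n\qquad\text{for every }Z\in\overline{H(\mathbb C)}.
\end{equation}
The proof of sufficiency goes through a B\'ezout identity, and the control is obtained by convolving the target with compactly supported measures. Thus \eqref{hautus} is also sufficient in $L^q$, with the same time by \cite[Theorem~4.1]{CFMS}.

The set $\overline{H(\mathbb C)}$ consists of $-K$ and of matrices $\diag(z_j)-K$ with $|z_j|=e^{\sigma\tau_j}$, $\sigma\in\R$. Hence \eqref{hautus} holds if $\rank[K,B]=n$ and there are no $\sigma\in\R$ and $g\in\mathbb C^n\setminus\{0\}$ with
\begin{equation}\label{pure}
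B^Tg=0,\qquad|(K^Tg)_j|=e^{\sigma\tau_j}|g_j|\quad\text{for all }j .
\end{equation}
By Kronecker's theorem, the converse is true when the $\tau_j$ are rationally independent. Our criterion replaces the numbers $g_j$ by vectors.

\begin{theorem}\label{th:criterion}
Let $1<q<\infty$. The following assertions are equivalent.
\begin{enumerate}
\item System~\eqref{sys} is robustly $L^q$-controllable in some time, that is, $T_q<\infty$.
\item There are $\nu\ge1$ and $\varepsilon>0$ with the following property. If $\tilde\Lambda,\tilde D$ are smooth, diagonal, periodic in $t$, and within $\varepsilon$ of $\Lambda,D$ in $C^\nu$, then \eqref{pert} with $\tilde M=M$, $\tilde B=B$ is $L^q$-exactly controllable on some interval $[0,T]$.
\item $\rank[K,B]=n$, and there are no $\sigma\in\R$ and no nonzero real matrix $X$ with
\begin{equation}\label{mixed}
XB=0,\qquad\|XKe_j\|_p=e^{\sigma\tau_j}\|Xe_j\|_p\quad\text{for all }j .
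\end{equation}
\item $\rank[K,B]=n$, and for every $\sigma\in\R$ there is $w\in\R^n$ such that
\[
\sum_{j=1}^nw_j\big(e^{p\sigma\tau_j}|g_j|^p-|(K^Tg)_j|^p\big)>0\qquad\text{for all }g\in\ker B^T\setminus\{0\}.
\]
\end{enumerate}
\end{theorem}

No sign is imposed on the weights $w_j$. For $q=2$, Finsler's lemma turns the last condition into a linear matrix inequality: for every $\sigma\in\R$, there is a real diagonal matrix $W$ such that
\[
\diag(e^{2\sigma\tau_j})\,W-KWK^T+BB^T\quad\text{is positive definite}.
\]
The next statement is the analogue for controllability of the dimension threshold in \cite{CBN}. The ring \eqref{ring} shows that it fails for $n=6$.

\begin{corollary}\label{cor:five}
If $n\le5$ and the $\tau_j$ are rationally independent, then $T_2<\infty$ if and only if \eqref{hautus} holds.
\end{corollary}

\subsection{Proofs of the criteria}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
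Robust controllability in time $T$ forces $T>\tau_{\max}$, since one may slightly slow down the slowest wave. The two forms of Item~1 are therefore equivalent by Theorem~\ref{th:time}. Item~1 clearly implies Item~2.

\emph{Items 3 and 4 are equivalent.} For fixed $\sigma$, \eqref{mixed} has no nonzero solution exactly when $0$ lies outside the convex hull of the compact set
\[
\big\{(e^{p\sigma\tau_j}|g_j|^p-|(K^Tg)_j|^p)_j\ \big|\ B^Tg=0,\ \|g\|_p=1\big\}.
\]
The separation theorem gives the equivalence.

\emph{Item 3 implies Item 1.} We look for an eigenvector of the inclusion \eqref{incl}, in the spirit of \cite{AFO}. Assume that $\rank[K,B]=n$ and $T_q=\infty$. The rank condition gives $C^{-1}\|b\|_1\le\|a\|_1\le C\|b\|_1$ for all $(a,b)\in\cK$. For a hidden profile on $[0,T]$, let $I(t)=\sum_j\int_{t-\tau_j}^t\rho_j$. If $0\le t\le t+h\le T$ and $h\le\tau_{\min}$, then
\[
I(t+h)-I(t)=\sum_j\int_t^{t+h}\rho_j(s)\,ds-\sum_j\int_t^{t+h}\rho_j(s-\tau_j)\,ds .
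\]
The two sums are comparable. The first is at most $I(t+h)$, and the second is at most $I(t)$. So $I(t)$ and $I(t+h)$ are within a factor $1+C$ of each other. It follows that $I>0$ and $I(t)\le C'e^{\alpha|t-t'|}I(t')$, with $C'$ and $\alpha$ independent of $T$ and $\rho$.

Translate the profile to $[-T/2,T/2]$, normalize it by $I(0)=1$, extend it by zero, and convolve it with $e^{-\beta|t|}$, where $\beta>\alpha$. The resulting function $r$ satisfies
\begin{equation}\label{loglip}
r_j(t)\le e^{\beta|t-t'|}r_j(t'),
\end{equation}
and $\|r(0)\|_1$ is bounded above and away from zero. On bounded intervals, $r$ satisfies \eqref{incl} up to an error $O(e^{-(\beta-\alpha)T/2})$. Let $\mathcal S$ be the set of functions $r\in C(\R,\R_+^n)$ with $\|r(0)\|_1=1$ that satisfy \eqref{incl} and \eqref{loglip} on $\R$. Letting $T\to\infty$ and using Ascoli's theorem, we see that $\mathcal S$ is nonempty. It is also convex, and compact for locally uniform convergence.

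By the Schauder--Tychonoff theorem, for each $h>0$ the map $r\mapsto r(\cdot+h)/\|r(h)\|_1$ has a fixed point $r^h\in\mathcal S$. Thus $r^h(t+h)=e^{-p\sigma_hh}r^h(t)$ with $p|\sigma_h|\le\beta$. A limit point as $h\to0$ has the form $r(t)=e^{-p\sigma t}r(0)$. Then \eqref{incl} at $t=0$ yields a nonzero solution of \eqref{mixed}.

\emph{Item 2 implies Item 3.} Suppose first that $g_0^T[K,B]=0$ with $g_0\ne0$. Lemma~\ref{lem:dual}, applied to $g=g_0\mathbf 1_{(T-\tau_{\min},T)}$, shows that \eqref{sys} itself is never exactly controllable.

Suppose now that $(\sigma,X)$ solves \eqref{mixed} with $X\neq0$, and fix $\nu$. For small $\ell>0$, set $n_j=\lfloor\tau_j/\ell\rfloor$ and $K'=K\diag(e^{\sigma(n_j\ell-\tau_j)})$. Then $\|XK'e_j\|_p=e^{\sigma n_j\ell}\|Xe_j\|_p$. By Lemma~\ref{lem:emb}, for each $k\ge1$ there are a matrix $Y_k=X\otimes h_k$, with $N_k$ rows, and permutations $\pi_{k,j}$ such that
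\[
\|Y_ke_j-e^{-\sigma n_j\ell}(Y_kK'e_j)\circ\pi_{k,j}\|_p\le1/k .
\]
Lemma~\ref{lem:perm}, with parameters $N_k$, $\nu+k$ and $\delta_k$, provides $\omega_k$ and the functions $\xi_{k,j}$ associated with $\pi_{k,j}$.

Choose disjoint intervals $J_k\subset(0,\ell)$ and increasing affine bijections $a_k\colon[0,1)\to J_k$. For $c\in\mathbb Z$ and $s\in[0,1)$, set
\begin{align*}
\theta_j(c\ell+a_k(s))&=(c+n_j)\ell+a_k(s+\xi_{k,j}(s)),\\
g^k(c\ell+a_k(s))&=e^{-\sigma c\ell}\,(N_k/|J_k|)^{1/p}\,Y_k^Te_{\omega_k(s)} .
\end{align*}
Elsewhere let $\theta_j(t)=t+n_j\ell$ and $g^k(t)=0$. Note that the same maps $\theta_j$ serve for all $k$. Take $\delta_k$ so small that two conditions hold. First, the $k$th modification of $\theta_j$ has $C^{\nu+k}$ norm at most $2^{-k}\ell$. Second, as in the proof of Proposition~\ref{prop:modes}, each component of the defect of $g^k$ relative to $K'$ has $L^p$ norm at most $2e^{-\sigma c\ell}/k$ on $[c\ell,(c+1)\ell]$.

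The functions $\theta_j(t)-t-\tau_j$ are smooth and $\ell$-periodic, with $C^\nu$ norm at most $2\ell$. Define $\tilde\Lambda$ by \eqref{speeds}, and put
\begin{equation}\label{damp}
\tilde D=\diag\big(-\sigma(n_j\ell-\tau_j)|\tilde\lambda_j|\big).
\end{equation}
This perturbation tends to zero in $C^\nu$ with $\ell$. Removing $\tilde D$ as in Section~\ref{sec:transf} replaces $K$ by $K'$. For any $T\ge\max_jn_j\ell$, we have on $(0,T)$
\[
B^Tg^k=0,\qquad\inf_k\|g^k\|_p>0,\qquad\|\Delta g^k\|_p\to0 .
\]
By Lemma~\ref{lem:dual}, the perturbed system is not exactly controllable on $[0,T]$. For smaller $T$, part of the final state does not depend on the control. So Item~2 fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
We may assume that $\rank[K,B]=n$. For $p=2$, taking real and imaginary parts identifies \eqref{pure} with \eqref{mixed} for matrices with two rows. In terms of $Y=X^TX$, \eqref{mixed} reads
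\[
Y\ge0,\qquad YB=0,\qquad L_\sigma Y:=\big((K^TYK)_{jj}-e^{2\sigma\tau_j}Y_{jj}\big)_j=0 .
\]
It suffices to show that, if there is a solution of trace one, then there is one of rank at most two, possibly for another $\sigma$. We use the usual rank reduction of semidefinite programming \cite{Pataki}.

By the rank condition, the values of $\sigma$ that admit a solution of trace one form a compact set. Take the largest one, and a solution $Y$ of minimal rank $r$. Restrict $L_\sigma$ to the symmetric matrices with range in $\Ran Y$. Its kernel is then $\R Y$. Otherwise it would contain a nonzero traceless matrix, and moving $Y$ in that direction would lower the rank. Hence $r(r+1)/2-1\le n$. If $r\ge3$, then $r=3$, $n=5$, and the restriction is onto. Its kernel then varies continuously with $\sigma$, which gives a solution for a larger $\sigma$. This is impossible, so $r\le2$.
\end{proof}

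\subsection{Internal couplings}

We now replace $D$ by $D+G$, where $G\in L^\infty((0,1),\R^{n\times n})$ and $G_{ij}\equiv0$ whenever $\lambda_i-\lambda_j$ vanishes somewhere. Robust controllability is defined as before, and $T_q$ still denotes the critical time for $G=0$.

\begin{theorem}\label{th:coupled}
If $T>T_q$, the coupled system is robustly $L^q$-controllable in time $T$ if and only if it is $L^q$-approximately controllable in time $T$. If $\tau_{\max}<T<T_q$, it is not robustly $L^q$-controllable in time $T$.
\end{theorem}

\begin{proof}
We need a uniform version of the compactness property used in \cite{HO}. Let $\Lambda_k\to\Lambda$ in $C^1$. Denote by $E_k^G$ and $E_k$ the endpoint operators with and without $G$, and by $E^G$ and $E$ those for $\Lambda$. Then $E_k^G\to E^G$ and $E_k\to E$ strongly. Indeed, for $u\in C_c^\infty(0,T)$ the unperturbed solution $R$ is in $W^{1,q}(Q)$, so \eqref{wp} applies with the source $(\Lambda-\Lambda_k)\partial_xR$, and we conclude by density.

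We claim that $(E_k^G-E_k)u^k\to0$ whenever $u^k\rightharpoonup0$. Let $R^k$ be the uncoupled solution. Its inflow $y^k$ tends weakly to zero, by \eqref{diff}. Let $I^k_i(t,x)$ be the time integral of $-(GR^k)_i$ along the $i$th characteristic, from its entry point to $(t,x)$. Parametrize this curve by the space variable. If $G_{ij}\not\equiv0$, the restriction of $s_j$ to the curve converges in $C^1$ to a function with derivative $1/\lambda_i-1/\lambda_j\ne0$. Since $R^k_j=y_j^k\circ s_j$, it follows that $I^k$ is uniformly bounded and tends to zero at every point of $Q$.

Subtract $R^k+I^k$ from the coupled solution. The difference solves the coupled system with zero initial state, source $-GI^k$ and boundary term $KI^k_\out$. The claim follows from \eqref{wp} and dominated convergence. Together with the strong convergence and the reflexivity of $L^q$, it shows that $E^G-E$ is compact and that $E_k^G-E_k\to E^G-E$ in norm. In particular,
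\begin{equation}\label{comp}
z^k\rightharpoonup0\quad\Longrightarrow\quad\|(E_k^G)^*z^k-E_k^*z^k\|_p\to0 .
\end{equation}

For $T<T_q$, the conclusion follows from \eqref{comp} and Proposition~\ref{prop:modes}. Let $T>T_q$, and suppose that the coupled system is approximately but not robustly controllable. Then there are speeds $\Lambda_k\to\Lambda$ and unit vectors $z^k\rightharpoonup z$ with $(E^G_k)^*z^k\to0$. By strong convergence, $(E^G)^*z=0$, so $z=0$. Now \eqref{comp} contradicts Theorem~\ref{th:time}. The converse implication is obvious.
\end{proof}

\section{Application to quasilinear systems}\label{sec:quasi}

\subsection{Statement of the problem}

In this section $\Lambda$ is constant, $D=0$, $M=K$, and $B$ is injective. A \emph{quasilinear system with linearization \eqref{sys}} is a system
\begin{equation}\label{ql}
\partial_tR+A(R)\partial_xR=F(R),\qquad R_\inn=\Phi(R_\out,u),
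\end{equation}
whose coefficients are smooth near the origin and satisfy
\[
A(0)=\Lambda,\qquad F(0)=0,\quad F'(0)=0,\qquad\Phi(0)=0,\quad\Phi'(0)=[K,B].
\]
We also require $A(R)$ to be diagonalized by a smooth real matrix $P(R)$ with $P(0)=I_n$. This is automatic when the $\lambda_j$ are distinct.

Let $\Pi$ be the orthogonal projection on $\ker B^T$. Write $\gamma R=(R_\inn,R_\out)$ and $\cB R=\Pi(R_\inn-KR_\out)$. By the implicit function theorem, near the origin the boundary condition determines $u$ as a smooth function of $\gamma R$, and what remains of it is a constraint
\[
\cB R=\mathcal N(\gamma R),\qquad\mathcal N(0)=0,\quad\mathcal N'(0)=0 .
\]
A state $\phi\in W^{2,q}(0,1)$ is \emph{compatible} if it satisfies this constraint and its time derivative:
\[
\cB\phi=\mathcal N(\gamma\phi),\qquad\cB\dot\phi=\mathcal N'(\gamma\phi)\gamma\dot\phi,\qquad\text{where }\dot\phi=F(\phi)-A(\phi)\phi' .
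\]
Let $\cW$ be the space of functions in $C^1(Q)$ whose second derivatives belong to $\cL$. It is a Banach algebra, and its elements have $W^{2,q}$ traces on horizontal and vertical segments. Its closed balls are compact in $C^1(Q)$, since first derivatives are H\"older continuous in each variable.

\begin{definition}
System~\eqref{ql} is \emph{uniformly locally controllable in time $T$} if there are $\varepsilon,C>0$ with the following property. Let $\bar R$ be a solution with $\|\bar R\|_{C^3(Q)}\le\varepsilon$, and let $\phi^0,\phi^T$ be compatible states such that
\[
d:=\|\phi^0-\bar R(0)\|_{W^{2,q}}+\|\phi^T-\bar R(T)\|_{W^{2,q}}\le\varepsilon .
\]
Then there is a solution $R$ with $R(0)=\phi^0$, $R(T)=\phi^T$ and $\|R-\bar R\|_\cW\le Cd$.
\end{definition}

For ordinary differential equations, the analogous property follows from the controllability of the linearization at the equilibrium. Here it is governed by $T_q$.

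\begin{theorem}\label{th:quasi}
Let $\Lambda$ be constant, $D=0$, and $B$ injective.
\begin{enumerate}
\item If $T>T_q$, every quasilinear system with linearization \eqref{sys} is uniformly locally controllable in time $T$.
\item If $\tau_{\max}<T<T_q$, there are smooth functions $a_j$, with $a_j-\lambda_j$ vanishing to infinite order at $0$, such that the system
\begin{equation}\label{scl}
\partial_tR_j+a_j(R_j)\partial_xR_j=0\quad(1\le j\le n),\qquad R_\inn=KR_\out+Bu,
\end{equation}
is not uniformly locally controllable in time $T$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{th:quasi}}

\begin{proof}[Proof of Item 1]
Let $\mathcal C$ be the set of $\tilde v\in\cW$ with $\|\tilde v\|_\cW\le C_1d$ such that, at $t\in\{0,T\}$, the function $\bar R+\tilde v$ has value $\phi^t$ and time derivative $\dot\phi^t$. The data thus prescribed for $\tilde v$ are $O(d)$ in $W^{2,q}\times W^{1,q}$. Extending them by d'Alembert's formula and cutting off in time shows that $\mathcal C\neq\emptyset$ for $C_1$ large. The set $\mathcal C$ is convex and compact in $C^1(Q)$.

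For $\tilde v\in\mathcal C$, consider the linear problem
\begin{equation}\label{frozen}
\partial_tv+A(\bar R+\tilde v)\partial_xv=f,\qquad\cB v=h,\qquad v(0)=\tilde v(0),\quad v(T)=\tilde v(T),
\end{equation}
where
\begin{align*}
f&=F(\bar R+\tilde v)-F(\bar R)-\big(A(\bar R+\tilde v)-A(\bar R)\big)\partial_x\bar R,\\
h&=\mathcal N(\gamma(\bar R+\tilde v))-\mathcal N(\gamma\bar R).
\end{align*}
We have $\|f\|_\cW+\|h\|_{W^{2,q}}\le C(\varepsilon+C_1d)C_1d$. The compatibility of $\phi^0$ and $\phi^T$ gives condition \eqref{compat} of Proposition~\ref{prop:W2}. For $\varepsilon$ small, that proposition provides a solution of \eqref{frozen} with
\[
\|v\|_\cW\le C_0\big(d+(\varepsilon+C_1d)C_1d\big),
\]
where $C_0$ does not depend on $C_1$. The equation shows that $\partial_tv=\partial_t\tilde v$ at $t\in\{0,T\}$. Choosing $C_1\ge2C_0$ and then $\varepsilon$ small, we get $v\in\mathcal C$.

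Associate with $\tilde v$ the set of all solutions of \eqref{frozen} in $\mathcal C$. This map has nonempty convex values, and its graph is closed in $C^1(Q)$. By the Kakutani--Fan theorem \cite{Fan}, it has a fixed point $v$. Then $R=\bar R+v$ is the required solution.
\end{proof}

\begin{proof}[Proof of Item 2]
Suppose first that some row of $(I_n-K\diag(e^{-\sigma\tau_j}))^{-1}B$ vanishes for all large $\sigma$. By the Laplace transform, the corresponding component of every solution of \eqref{sys} starting from $0$ vanishes, and we can take $a_j\equiv\lambda_j$.

Otherwise, by analyticity, there are $\sigma>0$ and $u_0$ such that the unperturbed difference equation with control $e^{\sigma t}u_0$ has a solution $e^{\sigma t}y_0$ with no zero component. We use this monotone solution as a clock, to convert dependence on time into dependence on the state.

Take $\eta^k$, $\Lambda_k$ and $z^k$ from Proposition~\ref{prop:modes}. Let $J$ be a compact interval whose interior contains $[-2\tau_{\max},T]$ and the supports of the $\eta_j^k$. Let $y^k$ solve \eqref{diff} on $\R$ for the $k$th perturbation, with control $e^{\sigma t}u_0$ and with $y^k(t)=e^{\sigma t}y_0$ for $t\le\min J$. Then $y^k\to e^{\sigma t}y_0$ in $C^\infty(J)$. Discarding finitely many $k$, we may assume that each $y_j^k$ is a diffeomorphism of $J$ onto its image, that the inverses are bounded in every $C^\nu$ norm, and that $c\le|y_j^k|\le1/c$ on $J$ for some $c>0$.

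Fix $0<\kappa<c^2$. For each $j$, the intervals $\kappa^ky_j^k(J)$ are pairwise disjoint. Define
\[
\beta_j(r)=\sum_k\eta_j^k\big((y_j^k)^{-1}(\kappa^{-k}r)\big),\qquad a_j(r)=\frac{\lambda_j}{1+\beta_j(r)/\tau_j},
\]
where the $k$th term is extended by zero outside $\kappa^ky_j^k(J)$. By first passing to a subsequence and relabeling, we ensure that this term has $C^k$ norm at most $2^{-k-1}\tau_{\min}$. Then $a_j-\lambda_j$ is smooth and flat at $0$. Let $\bar R^k$ be obtained by transporting $\kappa^ky^k$ with the speeds $\Lambda_k$. By \eqref{speeds}, $\diag(a_j(\bar R_j^k))=\Lambda_k$ on $Q$. So $\bar R^k$ solves \eqref{scl}, and $\bar R^k\to0$ in $C^3(Q)$.

Suppose that \eqref{scl} is uniformly locally controllable. Fix a large $k$ and $\phi\in W_0^{2,q}(0,1)$. For small $\delta>0$, there is a solution $R^\delta$ from $\bar R^k(0)$ to the compatible state $\bar R^k(T)+\delta\phi$, with $\|R^\delta-\bar R^k\|_\cW\le C\delta\|\phi''\|_q$. Let $v$ be a $C^1$ limit point of $(R^\delta-\bar R^k)/\delta$ as $\delta\to0$. Then $\|v\|_\cW\le C\|\phi''\|_q$ and
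\[
\partial_tv+\Lambda_k\partial_xv=-(\partial_x\Lambda_k)v,\qquad\cB v=0,\qquad v(0)=0,\quad v(T)=\phi .
\]
Let $u$ be the control of $v$, so that $\|u''\|_q\le C\|\phi''\|_q$. Lemma~\ref{lem:reg} gives $\|E_ku''-\Lambda^2\phi''\|_q\le o(1)\|\phi''\|_q$ as $k\to\infty$, uniformly in $\phi$. Since $\|E_k^*z^k\|_p\to0$, we obtain
\[
\Big|\int_0^1z^k\cdot\Lambda^2\phi''\Big|\le o(1)\|\phi''\|_q .
\]
The functions $\Lambda^2\phi''$ form a closed subspace of codimension $2n$ in $L^q$. As $z^k\rightharpoonup0$, this forces $\|z^k\|_p\to0$, a contradiction.
\end{proof}

\section{Application to flows in networks}\label{sec:net}

Consider a flow controlled at the vertices of a directed graph in which every vertex has an incoming and an outgoing edge. It is shown in \cite[Section~6]{CFMS} that it can be controllable only if the graph is a disjoint union of cycles. In that case $Ke_j=e^{-\zeta_j}e_{j^+}$, where $j^+$ is the edge that follows $j$. We call $-\sum\zeta_j/\sum\tau_j$, with sums taken over one cycle, the \emph{rate} of that cycle.

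\begin{corollary}\label{cor:net}
A flow on a disjoint union of cycles has $T_q<\infty$ if and only if, for each $\sigma$ that is the rate of a cycle, no nonzero real matrix $X$ satisfies
\[
XB=0,\qquad\|Xe_{j^+}\|_p=e^{\zeta_j+\sigma\tau_j}\|Xe_j\|_p\quad\text{for all }j .
\]
\end{corollary}

\begin{proof}
The matrix $K$ is invertible, and these equations are \eqref{mixed}. Going once around a cycle shows that the corresponding columns of $X$ vanish unless $\sigma$ is its rate.
\end{proof}

For a single undamped ring, the obstruction is thus a nonzero matrix with $XB=0$ whose columns all have the same $\ell^p$ norm.

\begin{proposition}
Each of the following flows is $L^q$-exactly controllable in time $\tau_1+\dots+\tau_n$, for every $q\in(1,\infty)$.
\begin{enumerate}
\item The ring \eqref{ring}, with arbitrary speeds, has $T_q=\infty$ for every $q$. For each $q$, an arbitrarily $C^\infty$-small periodic perturbation of the speeds alone destroys $L^q$-exact controllability in every time.
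\item Let $1/2<\alpha<1$, and consider an undamped ring of four edges with
\[
\ker B^T=\{(v_1,\ v_2,\ 2^{-\alpha}(v_1+v_2),\ 2^{-\alpha}(v_1-v_2))^T\mid v\in\R^2\}.
\]
Then $T_q<\infty$ if and only if $1-\alpha<1/q<\alpha$.
\item Let $a>0$, and consider three loops with $\tau_j=1$, $K=\diag(e^{-a},1,e^a)$ and $B=(1,1,1)^T$. Then $\frac2a\log\frac{1+\sqrt5}2\le T_2<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A solution of \eqref{pure} has $\sigma=0$ and components of equal modulus, which was excluded in the Introduction. So \eqref{hautus} holds. Let $X$ have the three rows given by $v=e_1,e_2,e_3$ in \eqref{ring}. Each column has two entries $\pm1$ and one zero, so $X$ solves \eqref{mixed} with $\sigma=0$. The damping \eqref{damp} then vanishes.

2. The test fails exactly when there are unit vectors $x,y\in\ell^p$, of finite length, with $\|x+y\|_p=\|x-y\|_p=2^\alpha$. By Clarkson's scalar inequalities, the ratio $(|s+t|^p+|s-t|^p)/(|s|^p+|t|^p)$ lies between $2$ and $2^{p-1}$. Hence $\alpha$ must lie between $1/p$ and $1/q$. These two values are attained by $x=(1,0)$, $y=(0,1)$ and by $x=2^{-1/p}(1,1)$, $y=2^{-1/p}(1,-1)$. Concatenating multiples of the two pairs gives all intermediate values. This proves the equivalence. In particular the test holds for $q=2$, which excludes \eqref{pure} and implies \eqref{hautus}.

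3. The rates are distinct, so a solution of \eqref{mixed} has at most one nonzero column. Since its columns sum to zero, it vanishes. Thus $T_2<\infty$ and \eqref{hautus} holds. Set $s=t-T/2$ and $\rho(t)=(e^{2as},1,e^{-2as})$. Then \eqref{incl} holds at $t$ as soon as there are three vectors of the Euclidean plane with sum zero and lengths $e^{as}$, $1$, $e^{-as}$. This is the case if $e^{a|s|}\le1+e^{-a|s|}$, that is, if $e^{a|s|}\le(1+\sqrt5)/2$. The lower bound follows.
\end{proof}

\appendix
\section{Appendix}

We keep the setting of Section~\ref{sec:quasi}. Let $A=P\tilde\Lambda P^{-1}$ be a matrix function on $Q$, with $\tilde\Lambda$ diagonal and $\|P-I_n\|_\cW+\|\tilde\Lambda-\Lambda\|_\cW\le\varepsilon$. Consider
\begin{equation}\label{lin}
\partial_tv+A\partial_xv=f,\qquad v_\inn=Kv_\out+Bu+h,\qquad v(0)=\phi^0 .
\end{equation}
In the unknown $P^{-1}v$, this is a perturbation of \eqref{sys} of size $O(\varepsilon)$, once the coefficients are extended in time. So \eqref{wp} holds for small $\varepsilon$. We denote the endpoint operator by $E_A$. All constants below are independent of $A$.

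\begin{lemma}\label{lem:reg}
Let $\varepsilon$ be small, $f\in\cW$ and $u,h,\phi^0\in W^{2,q}$. Assume that the boundary condition and its time derivative hold at $t=0$. Then $v\in\cW$, with norm at most a constant times that of the data. If moreover $\phi^0=0$ and $h=0$, then
\begin{equation}\label{second}
\|E_Au''-\Lambda^2\partial_x^2v(T)\|_q\le C\big(\varepsilon\|v\|_\cW+\|f\|_\cW\big).
\end{equation}
\end{lemma}

\begin{proof}
Write the equation as $\partial_xv=A^{-1}(f-\partial_tv)$, and differentiate it twice formally in time. With $v_i=\partial_t^iv$, this gives
\[
\partial_tv_2+A\partial_xv_2=\partial_t^2f+2A\,\partial_t(A^{-1})(\partial_tf-v_2)+A\,\partial_t^2(A^{-1})(f-v_1),
\]
where $v_1=v_1(0)+\int_0^tv_2$. The boundary data are $u''$ and $h''$, and $v_1(0),v_2(0)$ are computed from the equation. Since $\sup|\int_0^tv_2|\le C\|v_2\|_\cL$, the right-hand side is an affine map of $v_2$, from $\cL$ to $L^q(Q)$, whose linear part is $O(\varepsilon)$. By \eqref{wp} and the contraction principle, there is a unique solution $v_2\in\cL$.

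Integrating twice in time and using the compatibility conditions, we recover the solution of \eqref{lin}. The equation then bounds its other second derivatives. Finally, if $\phi^0=0$ and $h=0$, both $E_Au''$ and $\Lambda^2\partial_x^2v(T)$ differ from $v_2(T)$ by at most the right-hand side of \eqref{second}. This follows from \eqref{wp} for the first and from the equation for the second.
\end{proof}

\begin{proposition}\label{prop:W2}
Let $T>T_q$ and let $\varepsilon$ be small. Let $f\in\cW$, $h\in W^{2,q}((0,T),\ker B^T)$ and $\phi^0,\phi^T\in W^{2,q}(0,1)$ satisfy
\begin{equation}\label{compat}
\cB\phi^t=h(t),\qquad\cB\big(f(t)-A(t)\partial_x\phi^t\big)=h'(t),\qquad t\in\{0,T\}.
\end{equation}
Then there is $v\in\cW$, with norm at most a constant times that of the data, such that $\partial_tv+A\partial_xv=f$, $\cB v=h$, $v(0)=\phi^0$ and $v(T)=\phi^T$.
\end{proposition}

\begin{proof}
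By \eqref{compat} at $t=0$, Lemma~\ref{lem:reg} applies with a suitable affine control. Subtracting the corresponding solution, we may assume that $f$, $h$ and $\phi^0$ vanish. The target then lies in
\[
Y=\{\phi\in W^{2,q}(0,1)\mid\cB\phi=0,\ \cB(A(T)\phi')=0\}.
\]
For $u\in W^{2,q}$ with $u(0)=u'(0)=0$, let $v[u]$ be the solution starting from $0$. Note that $v[u](T)\in Y$. By iteration, it suffices to find, for each $\phi\in Y$ of norm one, a control of norm $O(1)$ such that $v[u](T)=\phi+O(\varepsilon)$ in $W^{2,q}$.

We first match the second derivative. By Theorem~\ref{th:time}, there is $u_1$ of norm $O(1)$ with $E_Au_1''=\Lambda^2\phi''$. By \eqref{second}, the element $\phi-v[u_1](T)$ of $Y$ has second derivative $O(\varepsilon)$ in $L^q$. So it lies within $O(\varepsilon)$ of an affine function $\phi_1$, and $\cB\phi_1$ and $\cB(\Lambda\phi_1')$ are $O(\varepsilon)$. Affine functions form a finite-dimensional space, so we can modify $\phi_1$ by $O(\varepsilon)$ to make these two quantities vanish.

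It remains to reach $\phi_1$. The function $V(t,x)=\phi_1(x)-(t-T)\Lambda\phi_1'$ solves \eqref{sys} with an affine control. Fix $\delta>0$ with $T-2\delta>T_q$. By exact controllability in $L^q$, there is a solution of \eqref{sys} that equals $0$ for $t\le\delta$ and $V$ for $t\ge T-\delta$. Convolve it in time with an even mollifier supported in $(-\delta/2,\delta/2)$. We obtain a smooth solution $V_1$, with control $u_2$, that vanishes near $t=0$ and equals $V$ near $t=T$. Performing this construction on a basis of the space of admissible $\phi_1$, we can ensure that $\|V_1\|_{C^3}=O(1)$.

The difference $v[u_2]-V_1$ solves \eqref{lin} with source $(\Lambda-A)\partial_xV_1$ and all other data zero. By Lemma~\ref{lem:reg}, it is $O(\varepsilon)$ in $\cW$. Thus $u=u_1+u_2$ is the required control.
\end{proof}

\end{document}
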